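# On the number of cross-polytopes needed to approximate lift-and-project cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balas and Kis showed that the lift-and-project (L&P) cuts obtained by splitting simultaneously on $q$ variables are generalized intersection cuts from the members of a parametric cross-polytope. We ask how many members are needed to recover the L&P bound within a factor $\alpha$. For intersection cuts from an LP cone with continuous nonbasic variables and a half-integral apex, the least number $N$ of members that serves all tableaux and objectives satisfies $\ln\ln N=\Theta(q/\alpha)$, for large $q$ and $2\le\alpha\le q/\ln q$. The $q$ splits alone guarantee $\alpha=2q$, and exponentially many members improve this guarantee by at most a logarithmic factor. The upper bound rests on a multiplicative form of Bang's plank lemma. Once irregular cuts are admitted, no bound in terms of $q$ and $\alpha$ exists. With $n$ variables, two of them general integers, and $O(n)$ constraints, $2^{\Omega(n)}$ lattice-free sets may be needed to close any prescribed positive fraction of the gap for every objective.

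**Keywords:** integer programming, lift-and-project cuts, intersection cuts, parametric cross-polytope, plank theorems

## 1 Introduction

Let

$$\min\{cx: x\in P_I\},\qquad P_I:=\{x\in P: x_j\in\mathbb Z,\ j\in N'\},$$

be a mixed integer program whose relaxation $P\subseteq\mathbb R^n$ is a pointed rational polyhedron. Each basis, feasible or not, is given by a set $J$ of $n$ linearly independent constraints. These define the LP cone $C(J)$, whose mixed integer hull is the corner polyhedron $\operatorname{corner}(J)$.

Let $\bar x$ be an optimal vertex of $P$, and let $Q=\{1,\dots,q\}\subseteq N'$ index some of its fractional components. Except in Proposition 11, we take $\bar x_k=\frac12$ for $k\in Q$ and use the coordinates $y_k:=2x_k-1$. Splitting on all the variables in $Q$ gives the condition $|y_k|\ge1$, $k\in Q$, that is,

$$\bigvee_{\sigma\in T}\big(\sigma_ky_k\ge1,\ k\in Q\big),\qquad T:=\{-1,1\}^q. \tag{1}$$

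Let $P_D$ be the set of points of $P$ satisfying (1). The inequalities valid for $P_D$ are the *lift-and-project* (L&P) cuts from (1). They are computed by solving a cut generating linear program (CGLP).

For each $\sigma\in T$ choose a vector $v^\sigma\in\mathbb R^q_+$ whose components sum to 1, and put $b^\sigma_k:=\sigma_kv^\sigma_k$. The polyhedra

$$S(v):=\{y\in\mathbb R^q: b^\sigma y\le1,\ \sigma\in T\} \tag{2}$$

form the *parametric cross-polytope* of Balas and Qualizza [6]. We call them its *members*. Each member is *lattice-free*: it is closed and convex, and its interior contains no point with $x_1,\dots,x_q$ all integer. We identify subsets of $\mathbb R^q$ with the cylinders over them.

Balas and Kis [4, Theorem 4] proved that every nontrivial L&P cut given by a basic CGLP solution is a *generalized intersection cut* (GIC) [5] from some member, i.e. is valid for $P\setminus\operatorname{int}S(v)$. The cut is *regular* if it is equivalent to a standard intersection cut [3] from some member and some cone $C(J)$, and *irregular* otherwise. We apply these terms to all L&P cuts, basic or not.

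The parameter $v$ is part of the CGLP solution, and so it changes from cut to cut. If a short list of parameter values gave nearly the same strength, the CGLP could be replaced by that list. Our subject is the length of such a list.

Consider first the regular cuts from an optimal basis. The tableau rows indexed by $Q$ read $y=Rs$, where $s\in\mathbb R^n_+$ is the vector of nonbasic variables, treated as continuous, and $R=(r^1,\dots,r^n)$ is rational. A lattice-free set $S$ with the origin in its interior and with gauge $\psi_S$ yields the intersection cut

$$\sum_{j=1}^n\psi_S(r^j)s_j\ge1. \tag{3}$$

For reduced costs $c\ge0$ and a family $\mathcal F$ of such sets, let

$$z_D(c):=\inf\{cs: s\ge0,\ Rs\text{ satisfies (1)}\},$$
$$z_{\mathcal F}(c):=\inf\{cs: s\ge0,\ s\text{ satisfies (3) for all }S\in\mathcal F\},$$

where $\inf\emptyset=\infty$. These are the amounts by which the two kinds of cuts raise the LP bound over the cone. We say that $\mathcal F$ has *guarantee* $\alpha\ge1$ if $z_{\mathcal F}(c)\ge z_D(c)/\alpha$ for all $n$, $R$ and $c\ge0$. Let $N(q,\alpha)$ be the least size of a family of members (2) with guarantee $\alpha$.

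This way of comparing relaxations goes back to Goemans [15], and was applied to two-row cuts in [10]. Averkov, Basu and Paat [2] determined how many *facets* the sets of a family must have in order to approximate corner polyhedra. Basu and Sankaranarayanan [11] studied approximation by a class of generalized cross-polyhedra. The families in these papers are infinite. Conforti, Di Summa and Faenza [13] showed that even approximating the convex hull of two simplices can require exponentially many inequalities. We know of no earlier estimate of $N(q,\alpha)$.

$$*$$

Section 2 restates the problem in terms of convex sets covered by planks, and shows that the $q$ splits have guarantee $2q$. Section 3 gives a lower bound on $N(q,\alpha)$ (Theorem 4), and a weaker one, still doubly exponential for fixed $\alpha$, for families of arbitrary lattice-free sets (Theorem 5). Section 4 shows that all but $\operatorname{poly}(q,\alpha)\,e^{O(q/\alpha)}$ of the $2^q$ inequalities of any member can be dropped at the price of a factor $\alpha$ (Theorem 7). This leads to our main result, Corollary 10:

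$$\frac{q}{1400\,\alpha}-4\ \le\ \ln\ln N(q,\alpha)\ \le\ \frac{3072\,q}{\alpha}+7\ln q+5\qquad\Big(2\le\alpha\le\frac q{1400}\Big). \tag{4}$$

No effort is made to optimize the constants. Section 5 turns to irregular cuts, where two general integer variables already force exponentially many sets (Theorem 12). Section 6 contains a numerical example.

## 2 Cross-polytopes and planks

The gauge of $S(v)$ is $\psi_{S(v)}(y)=\max_{\sigma}b^\sigma y$. Taking for $\sigma$ a sign vector of $y$ gives

$$\psi_{S(v)}(y)\ge\min_k|y_k|. \tag{5}$$

Call $K\subseteq\mathbb R^q$ *$\alpha$-covered* if it lies in the union of the $q$ planks $\{y:|y_k|\le\alpha\}$.

**Proposition 1.** *Every member is 1-covered. Every nonempty convex $\alpha$-covered set $K$ is contained in $\alpha S(v)$ for some $v$.*

*Proof.* The first statement follows from (5). For the second, fix $\sigma\in T$. The open convex set $O:=\{y:\sigma_ky_k>\alpha,\ k\in Q\}$ is disjoint from $K$, so some $b$ with $\|b\|_1=1$ satisfies $\sup_Kby\le\inf_Oby$. The infimum is finite, hence $\sigma_kb_k\ge0$ for all $k$, and it then equals $\alpha$. Take $b^\sigma:=b$. $\square$

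**Proposition 2.** *If every 1-covered polytope containing the origin lies in $\alpha S$ for some $S\in\mathcal F$, then $\mathcal F$ has guarantee $\alpha$.*

*Proof.* Suppose $\bar s\ge0$ satisfies the cuts from $\mathcal F$ and $\alpha c\bar s<z_D(c)$. Choose a strictly positive $c'\ge c$ and a number $z$ with $\alpha c'\bar s<z<z_D(c)$. No point of the polytope $K:=\{Rs:s\ge0,\ c's\le z\}$ satisfies (1), so $K$ is 1-covered. Let $K\subseteq\alpha S$ with $S\in\mathcal F$. Since $zr^j/c'_j\in K$, we have $\psi_S(r^j)\le\alpha c'_j/z$. The left-hand side of (3) at $\bar s$ is therefore less than 1, a contradiction. $\square$

The splits $\{y:|y_k|\le1\}$ are themselves members. Their strength follows from Ball's plank theorem [8], which we use in this form: given linear functionals $\varphi_1,\dots,\varphi_q$ on a finite-dimensional normed space and reals $m_1,\dots,m_q$, some point $h$ of the closed unit ball satisfies $|\varphi_k(h)-m_k|\ge\|\varphi_k\|/q$ for all $k$.

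**Proposition 3.** *The family of the $q$ splits has guarantee $2q$.*

*Proof.* Let $\bar s\ge0$ satisfy $\sum_j|r^j_k|\bar s_j\ge1$ for all $k$. For $\|h\|_\infty\le1$ put $s_j:=q\bar s_j(1+h_j)$. Then $(Rs)_k$ is an affine function of $h$ whose linear part has norm at least $q$. By Ball's theorem, some $h$ makes $|(Rs)_k|\ge1$ for all $k$. As $0\le s\le2q\bar s$, we get $z_D(c)\le2q\,c\bar s$. $\square$

## 3 Lower bounds for regular cuts

Our first bound holds even if the family is chosen after the tableau is known.

**Theorem 4.** *Let $\alpha\ge1$, and let $n$ be an even integer with $2\le n\le e^{q/(1400\alpha)}$. There is an integer $q\times n$ matrix $R$ such that every family $\mathcal F$ of fewer than $e^{n/16}$ members satisfies $z_{\mathcal F}(c)<z_D(c)/\alpha$ for some $c>0$.*

*Proof.* The columns will come in pairs. The midpoint of each pair will be far from all the planks, while any choice of one column per pair will have a covered convex hull.

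Put $L:=\lfloor4\alpha\rfloor+1\le5\alpha$ and $d:=\lfloor q/(175\alpha)\rfloor\ge1$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ in $\{-1,1\}^d$ has at most $2^de^{-d/8}$ points. Since $e^{d/8}\ge n/2$, a greedy choice gives a set $A\subseteq\{-1,1\}^d$ of $n/2$ words, any two of which differ in at least $d/4$ positions.

Define an affine map $p=(p_0,p_1,\dots,p_d)\mapsto y(p)$ whose components are

$$\begin{aligned}&16Lp_i-t, && i=1,\dots,d,\quad t\in\mathbb Z,\ |t|\le15L,\\ &2Lp_0-t, && t\in\mathbb Z,\ L\le|t|\le2L.\end{aligned} \tag{6}$$

There are $d(30L+1)+2(L+1)\le35dL\le q$ components, and we repeat one of them until there are exactly $q$. The columns of $R$ are $y(1,a)$ and $y(-1,a)$ for $a\in A$. Their entries are at most $31L$ in absolute value.

*Claim. For every $g:A\to\{-1,1\}$, the convex hull of the columns $y(g(a),a)$, $a\in A$, is $\frac12$-covered.*

A point of this hull is $y(p)$, where $p$ is the mean of $(g(a),a)$ under some distribution on $A$. If $|p_i|\le15/16$ for some $i\ge1$, a component in the first line of (6) is at most $\frac12$ in absolute value. Otherwise draw $a,a'$ independently from the distribution. Their expected Hamming distance is $\sum_{i\ge1}(1-p_i^2)/2\le d/16$, so $\Pr(a\ne a')\le\frac14$. Therefore

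$$\frac{1-p_0^2}{2}=\Pr\big(g(a)\ne g(a')\big)\le\frac14 .$$

Thus $\frac12\le|p_0|\le1$, and a component in the second line of (6) is at most $\frac12$ in absolute value. This proves the claim.

Let $c^g$ give cost 1 to the columns $y(g(a),a)$ and cost $64L$ to the others. Suppose $s\ge0$ and $c^gs\le1$. By the claim, the cheap columns contribute at most $\frac12$ in absolute value to some component of $Rs$. The other columns contribute at most $31/64$ to it. So $Rs$ violates (1), and $z_D(c^g)\ge1$ for every $g$.

Now let $S\in\mathcal F$. All components of the midpoint $y(0,a)$ are at least $L$ in absolute value. By (5) and convexity, $\psi_S\ge L$ on at least one of the two columns $y(\pm1,a)$. Choose $g$ uniformly at random. By Hoeffding's inequality, the probability that fewer than $n/8$ of the $n/2$ cheap columns have $\psi_S\ge L$ is at most $e^{-n/16}$. Hence there is a $g$ for which this happens for no $S\in\mathcal F$.

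For this $g$, set $s_j:=8/(Ln)$ on the cheap columns and $s_j:=0$ elsewhere. This point satisfies all the cuts from $\mathcal F$, and its cost is $4/L<1/\alpha$. $\square$

Lattice-free sets other than the members may give cuts that are not valid for $P_D$, and so they might do better. For fixed $\alpha$, however, doubly exponentially many are still needed.

**Theorem 5.** *Let $\alpha\ge1$, and let $n$ be a positive integer with $\ln(2n)\le2^{-22}q/\alpha^4$. Every family of lattice-free sets with guarantee $\alpha$ has more than $\frac12e^{n/8}$ elements.*

*Proof.* Let $|\mathcal F|\le\frac12e^{n/8}$, put $\delta:=1/(4\alpha)$, and draw the entries of the $q\times n$ matrix $R$ independently and uniformly from $[-2,2]$.

Let $S\in\mathcal F$. The points of $T$ correspond to 0-1 points, so $\psi_S\ge1$ on $T$. A column $r$ has the same distribution as $r':=2\operatorname{sign}(r)-r$, and $\psi_S(r)+\psi_S(r')\ge2$. Thus $\Pr(\psi_S(r)\ge1)\ge\frac12$. By Hoeffding's inequality and a union bound, with probability at least $\frac12$,

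$$\sum_j\psi_S(r^j)>n/4\quad\text{for all }S\in\mathcal F. \tag{7}$$

Let $\Delta$ be the standard simplex in $\mathbb R^n$, and let $\varphi(t):=\min\{|t|,\delta\}$. For $\lambda\in\Delta$, the variable $(R\lambda)_k$ has a symmetric log-concave density supported in $[-2,2]$. Hence $\Pr(|(R\lambda)_k|\le t)\ge t/2$ for $0\le t\le2$, and $\mathbb E\varphi((R\lambda)_k)\le\delta-\delta^2/4$. Put

$$Z:=\max_{\lambda\in\Delta}\Big|\frac1q\sum_k\big(\varphi((R\lambda)_k)-\mathbb E\varphi((R\lambda)_k)\big)\Big|.$$

The rows of $R$ are independent, and $\varphi$ is 1-Lipschitz with $\varphi(0)=0$. The symmetrization and contraction inequalities [17, Lemma 6.3 and Theorem 4.12], each of which costs a factor 2, give the first inequality in

$$\mathbb EZ\le4\,\mathbb E\max_j\Big|\frac1q\sum_k\epsilon_kr^j_k\Big|\le8\sqrt{\frac{2\ln(2n)}q}<\frac{\delta^2}8 .$$

Here the $\epsilon_k$ are independent random signs, and the second inequality is the usual bound on a maximum of subgaussian variables. So $Z<\delta^2/4$ with probability greater than $\frac12$, and in that case

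$$\max_{\lambda\in\Delta}\min_k|(R\lambda)_k|<\delta. \tag{8}$$

The matrices satisfying (7) and (8) thus form a nonempty open set, and we choose a rational one. Let all costs be 1. Then (7) gives $z_{\mathcal F}<4$, while (8) gives $z_D\ge1/\delta=4\alpha$. $\square$

## 4 A matching upper bound

We begin with some related work in convex geometry. The ratio of dimension to approximation factor also governs the coarse approximation of nonsymmetric convex bodies by polytopes; see [12] for upper bounds and [16] for lower bounds. Doubly exponential counts of convex bodies appear in [19]. In those results a body is dilated about a point such as its barycenter. Here the center of dilation is the LP solution, which we cannot choose, and we need a different argument.

The tool is the next proposition. The idea of maximizing a potential and then reversing one sign is due to Bang [9], and Nazarov [18] used it with a nonquadratic potential. We maximize over magnitudes as well as signs, with a logarithmic term of the kind familiar from matrix scaling. This makes the conclusion independent of the sizes of the entries.

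**Proposition 6.** *Let $Y\subseteq\mathbb R^q$ be a finite nonempty set of vectors with no zero component, let $\mathbb E$ denote the average over $y\in Y$, and let $0<\varepsilon\le\frac16$. There are weights $\lambda(y)>0$ such that, for every $k\in Q$,*

(i) $\big|\mathbb E[\lambda y_k]\big|\ge\varepsilon\,\mathbb E[\lambda|y_k|]$;

(ii) $\lambda(y)|y_k|\le4qe^{768\varepsilon q}\,\mathbb E[\lambda|y_k|]$ *for all $y\in Y$.*

*Proof.* Put $\theta:=192\varepsilon\le32$. For $a\in\mathbb R^q$ with no zero component and $y\in Y$, let

$$u_k:=\frac{q\,a_ky_k}{\sum_l|a_ly_l|},\qquad X_k:=|u_k|,\qquad G:=\exp\Big(\theta\sum_l\big(u_l+2\sqrt{X_l}\big)\Big).$$

Since $\sum_lX_l=q$, we have $\sum_l\sqrt{X_l}\le q$ and $e^{-\theta q}\le G\le e^{3\theta q}$. Consider

$$\Phi(a):=\mathbb E[G]+\theta e^{-\theta q}\sum_l\mathbb E[\ln X_l].$$

This function is continuous and invariant under positive scaling of $a$. On the sphere $\|a\|_1=1$ it tends to $-\infty$ as $\min_k|a_k|\to0$. It therefore attains a maximum. Fix a maximizer $a$ and an index $k$.

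*Changing the magnitude of $a_k$.* Multiply $a_k$ by $e^t$. At $t=0$ the derivative of $\ln X_l$ is $1-X_k/q$ for $l=k$, and $-X_k/q$ otherwise. The derivative of $\Phi$ vanishes, so

$$0=\mathbb E\Big[G\Big(u_k+\sqrt{X_k}-\frac{X_k}q\sum_l\big(u_l+\sqrt{X_l}\big)\Big)\Big]+e^{-\theta q}\,\mathbb E[1-X_k].$$

Using $u_k\ge-X_k$, $\ \sum_l(u_l+\sqrt{X_l})\le2q$ and $e^{-\theta q}\le G$, we obtain

$$\mathbb E\big[G\sqrt{X_k}\big]+e^{-\theta q}\le4\,\mathbb E[GX_k]. \tag{9}$$

Where $X_k<1/64$ we have $X_k\le\sqrt{X_k}/8$. By (9), these points account for at most half of $\mathbb E[GX_k]$. Thus

$$\mathbb E\big[GX_k\mathbf 1_{\{X_k\ge1/64\}}\big]\ge\tfrac12\,\mathbb E[GX_k]. \tag{10}$$

*Changing the sign of $a_k$.* This leaves every $X_l$ unchanged and multiplies $G$ by $e^{-2\theta u_k}$. By maximality, $\mathbb E[G(e^{-2\theta u_k}-1)]\le0$. For all real $t$,

$$e^{-t}-1\ge-t+\tfrac13|t|\min\{|t|,1\}.$$

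Substituting $t=2\theta u_k$, and then using (10) and $\theta\le32$, gives

$$\mathbb E[Gu_k]\ge\tfrac13\,\mathbb E\big[GX_k\min\{2\theta X_k,1\}\big]\ge\frac\theta{192}\,\mathbb E[GX_k]. \tag{11}$$

Set $\lambda:=qG/\sum_l|a_ly_l|$, so that $a_k\lambda y_k=Gu_k$ and $|a_k|\lambda|y_k|=GX_k$. Then (i) follows from (11). Finally, $GX_k\le qe^{3\theta q}$ at every point, while $\mathbb E[GX_k]\ge e^{-\theta q}/4$ by (9). This gives (ii). $\square$

We now show that a weakened form of (5) requires only a few of the inequalities (2).

**Theorem 7.** *For every member $S(v)$ and every $0<\varepsilon\le1$, there is a set $T'\subseteq T$ with*

$$|T'|\le M(q,\varepsilon):=13q^3\varepsilon^{-1}e^{1536\varepsilon q}$$

*such that $\max_{\sigma\in T'}b^\sigma y\ge\varepsilon\min_k|y_k|$ for all $y\in\mathbb R^q$.*

*Proof.* If $\varepsilon>1/12$, take $T':=T$. Assume $\varepsilon\le1/12$. Put $B_\sigma(y):=\sum_kv^\sigma_k|y_k|\ge\min_k|y_k|$, and say that $\sigma$ *detects* $y$ if $b^\sigma y\ge\varepsilon B_\sigma(y)$. By continuity, it is enough that every $y$ with no zero component be detected by an element of $T'$.

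Let $Y$ be any finite nonempty set of such vectors, and put $\Lambda:=4qe^{1536\varepsilon q}$. We claim that some $\sigma$ detects at least a fraction $\varepsilon/\Lambda$ of $Y$. Apply Proposition 6 with $2\varepsilon$ in place of $\varepsilon$, and let $\sigma$ be the sign vector of $\mathbb E[\lambda y]$. By (i),

$$\mathbb E[\lambda\,b^\sigma y]=\sum_kv^\sigma_k\big|\mathbb E[\lambda y_k]\big|\ge2\varepsilon\,\mathbb E[\lambda B_\sigma].$$

Let $Y'$ be the part of $Y$ detected by $\sigma$. Since $b^\sigma y\le\varepsilon B_\sigma+B_\sigma\mathbf 1_{Y'}$ on $Y$, we get $\mathbb E[\lambda B_\sigma\mathbf 1_{Y'}]\ge\varepsilon\,\mathbb E[\lambda B_\sigma]>0$. By (ii), $\lambda B_\sigma\le\Lambda\,\mathbb E[\lambda B_\sigma]$ at every point of $Y$. Hence $|Y'|/|Y|\ge\varepsilon/\Lambda$, as claimed.

Call two vectors equivalent if the same elements of $T$ detect them. Within an open orthant, each of the $2^q$ detection conditions is a homogeneous linear inequality in $y$. Homogeneous halfspaces in $\mathbb R^q$ have VC dimension $q$, so by Sauer's lemma [20] an orthant meets at most $\sum_{i\le q}\binom{2^q}{i}\le(2^q+1)^q$ classes. In all there are at most $2^q(2^q+1)^q<e^{3q^2}$ classes.

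Take one representative of each class, and apply the claim repeatedly to the representatives not yet detected. After $\lceil3q^2\Lambda/\varepsilon\rceil\le M(q,\varepsilon)$ steps none is left. $\square$

To obtain a finite family we shall round the inequalities indexed by $T'$. This requires a bound on the coordinates that matter. Put $\tau_*:=(10q^2)^q$.

**Proposition 8.** *Let $K$ be a 1-covered polytope containing the origin. There is a nonempty $Q'\subseteq Q$ such that the projection of $K$ onto $\mathbb R^{Q'}$ is $\frac32$-covered and lies in $[-\tau_*,\tau_*]^{Q'}$.*

*Proof.* Let $w_k:=\max_{y\in K}|y_k|$, attained at $p^k\in K$. One of the $q+1$ disjoint intervals $(\tau,10q^2\tau]$ with $\tau=(10q^2)^i$, $i=0,\dots,q$, contains no $w_k$. Fix this $\tau$ and let $Q':=\{k:w_k\le\tau\}$.

It remains to show that every $y\in K$ has $|y_k|\le\frac32$ for some $k\in Q'$. Suppose $y$ does not, and consider

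$$y':=\tfrac45y+\sum_{k\notin Q'}t_kp^k,$$

where the $t_k$ are independent and uniform in $[0,1/(5q\tau)]$. As $0\in K$ and $\sum t_k\le\frac15$, we have $y'\in K$. For $k\in Q'$ we have $|y'_k|>\frac65-\frac15=1$. For $k\notin Q'$, conditioning on all the variables except $t_k$ gives

$$\Pr(|y'_k|\le1)\le\frac2{w_k}\cdot5q\tau<\frac1q .$$

So some $y'\in K$ lies outside all $q$ planks, a contradiction. $\square$

**Theorem 9.** *For $2\le\alpha\le2q$ we have $\ln N(q,\alpha)\le78\,q^7e^{3072q/\alpha}$.*

*Proof.* Put $\varepsilon:=2/\alpha$ and $M:=\lfloor M(q,\varepsilon)\rfloor\le13q^4e^{3072q/\alpha}$. Consider the polyhedra

$$\hat K=\{y\in\mathbb R^q:\ |y_k|\le\tau_*\ (k\in Q'),\ \ \hat b^iy\le\tfrac74\ (i=1,\dots,M)\}, \tag{12}$$

where $Q'\subseteq Q$, each $\hat b^i$ is supported on $Q'$, and its entries are integer multiples of $1/(4q\tau_*)$ in $[-1,1]$. For each $\alpha$-covered polyhedron of this form, use Proposition 1 to choose a member $S$ with $\hat K\subseteq\alpha S$. Let $\mathcal F$ be the family chosen. Since $\ln(8q\tau_*+1)\le5q^2$,

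$$\ln|\mathcal F|\le q\ln2+qM\ln(8q\tau_*+1)\le6q^3M. \tag{13}$$

By Proposition 2, it suffices to place every 1-covered polytope $K\ni0$ inside an $\alpha$-covered polyhedron (12). Take $Q'$ from Proposition 8. By Proposition 1, the projection of $K$ lies in $\frac32S(v)$ for a member $S(v)$ of the cross-polytope in $\mathbb R^{Q'}$. Theorem 7, applied in that space, gives vectors $b^1,\dots,b^M$ supported on $Q'$, possibly with repetitions, such that

$$b^iy\le\tfrac32\ \text{ on }K,\qquad\max_ib^iy\ge\varepsilon\min_{k\in Q'}|y_k|\ \text{ on }\mathbb R^q.$$

Round their entries toward zero to multiples of $1/(4q\tau_*)$, and let $\hat K$ be the resulting polyhedron (12). Whenever $|y_k|\le\tau_*$ for all $k\in Q'$, we have $|\hat b^iy-b^iy|\le\frac14$. Hence $K\subseteq\hat K$. Likewise every $y\in\hat K$ satisfies $b^iy\le2$ for all $i$, so $\min_{k\in Q'}|y_k|\le2/\varepsilon=\alpha$. $\square$

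**Corollary 10.** *The bounds (4) hold. In particular, $\ln\ln N(q,\alpha)=\Theta(q/\alpha)$ for large $q$, uniformly in $2\le\alpha\le q/\ln q$. Moreover, if a family of $N\ge3$ members has guarantee $\alpha$, then*

$$\alpha\ge\frac{q}{1400\,(4+\ln\ln N)}.$$

*Proof.* The upper bound is Theorem 9. For $1\le\alpha\le q/1400$, the largest $n$ allowed in Theorem 4 is at least $\frac12e^{q/(1400\alpha)}$. This gives the lower bound, since $\ln32<4$. The last inequality is a rearrangement of that bound when $\alpha\le q/1400$, and is immediate otherwise. $\square$

Thus polynomially many members improve the guarantee $2q$ of the splits by at most a factor $O(\ln\ln q)$, and $\exp(q^{O(1)})$ members by at most $O(\ln q)$. Comparing (13) with Theorem 4 also shows that the exponent $\varepsilon q$ in Theorem 7 has the right order. For arbitrary lattice-free sets we have not determined the order: Theorems 5 and 9 leave it between $q/\alpha^4$ and $q/\alpha$, apart from the additive term in $\ln q$.

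The assumption $\bar x_k=\frac12$ costs only a constant factor in $\alpha$, provided the fractional parts stay away from 0 and 1. For $f=(\bar x_k)_{k\in Q}\in(0,1)^q$, put $y_k:=2(x_k-f_k)$. The right-hand sides in (1) become $2(1-f_k)$ for $\sigma_k=1$ and $2f_k$ for $\sigma_k=-1$. Those in (2) become the corresponding $v^\sigma$-weighted averages. Let $z_D^f$ and $N_f$ be the resulting analogues of $z_D$ and $N$.

**Proposition 11.** *Let $0<\mu\le f_k\le1-\mu$ for all $k$, and let $\kappa:=(1-\mu)/\mu$. Then $N_f(q,\kappa\alpha)\le N(q,\alpha)$ and $N(q,\kappa\alpha)\le N_f(q,\alpha)$.*

*Proof.* The new planks $-2f_k\le y_k\le2(1-f_k)$ lie between the planks $|y_k|\le2\mu$ and $|y_k|\le2(1-\mu)$. Hence $2\mu z_D\le z_D^f\le2(1-\mu)z_D$.

By the separation argument of Proposition 1, for every old member $S$ the set $2\mu S$ lies in a new member. Replacing the members of a family in this way multiplies its bound by at least $2\mu$, which proves the first inequality. Every new member is $2(1-\mu)$-covered, and so lies in $2(1-\mu)S$ for an old member $S$. This replacement divides the bound by at most $2(1-\mu)$, which proves the second. $\square$

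## 5 Irregular cuts and GIC's

For $q=2$, Proposition 3 says that two members recover a quarter of the L&P bound of any LP cone with half-integral apex. We now replace the cone by a general polyhedron $P$, and allow each set $S$ to contribute all of its GIC's.

It is known that L&P cuts need not come from any basis [1, 4, 14], and such cuts occur in practice [7]. Part (c) below is one more instance of this. The new point is part (b).

**Theorem 12.** *Let $h\ge3$ be an integer and let $0<\varepsilon<1$ be rational. There is a rational polyhedron $P$ with $n=4h+3$ variables, of which $x_1,x_2$ are general integers and the rest are continuous, with $12h+7$ constraints, and with a nondegenerate vertex $\bar x$ having $\bar x_1=\bar x_2=\frac12$, that has the following property. For every family $\mathcal F$ of fewer than $2^{h-2}$ lattice-free sets in $\mathbb R^2$ there is an objective $c$ such that*

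(a) *the minimum of $cx$ over $P$ is 0, attained at $\bar x$, and its minimum over each of $P_D$ and $P_I$ is 1;*

(b) *some point of $P\cap\bigcap_{S\in\mathcal F}\operatorname{conv}(P\setminus\operatorname{int}S)$ has $cx=\varepsilon$;*

(c) *the L&P cut $cx\ge1$ is valid for no corner polyhedron of $P$, and hence is irregular.*

*Proof.* Put $H:=2^h-1$, $\eta:=1/(8H)$, $\delta:=\varepsilon/(3h+3)$, and $a_l:=2^{l-1}/H$ for $l=1,\dots,h$. The variables are $y_1,y_2,t$ and $w_l^+,w_l^-,u_{l1},u_{l2}$ for $l=1,\dots,h$. Write $\xi:=(y,w)\in\mathbb R^{2h+2}$. The constraints, imposed for all $i$ and $l$ and for both the upper and the lower signs, are

$$t\ge\delta\xi_i,\qquad t\ge-\delta\sum_i\xi_i,\qquad u\ge0, \tag{14}$$

$$|w_l^\pm-y_1|\le\eta+u_{l1},\qquad|w_l^\pm\mp y_2|\le\eta+u_{l2}, \tag{15}$$

$$\Big|\sum_la_lw_l^\pm\Big|\le1-2\eta+\eta t. \tag{16}$$

At the origin the $n$ linearly independent constraints (14) are tight, and the other $8h+4$ are slack. The origin is our vertex $\bar x$. Note that (14) implies $t\ge0$.

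For a nonempty proper subset $I$ of $\{1,\dots,h\}$, put $\theta:=\sum_{l\in I}a_l$ and

$$c^Ix:=t+\frac1\eta\Big(\sum_{l\in I}a_lu_{l1}+\sum_{l\notin I}a_lu_{l2}\Big).$$

As $I$ varies, $\theta$ takes the $2^h-2$ values $1/H,\dots,(H-1)/H$.

Extend each $y\in\mathbb R^2$ to a point $\pi(y)\in\mathbb R^n$ as follows. Set $t:=\varepsilon$. Set $w_l^\pm:=y_1$ for $l\in I$ and $w_l^\pm:=\pm y_2$ for $l\notin I$. Set the $u$-variables occurring in $c^I$ to 0, and the others to 3. The map $\pi$ is affine, and at $\pi(y)$ we have

$$c^Ix=\varepsilon,\qquad\sum_la_lw_l^\pm=\theta y_1\pm(1-\theta)y_2 .$$

If $\|y\|_\infty\le\frac32$, then $\pi(y)$ satisfies (14) and (15). If in addition $\theta|y_1|+(1-\theta)|y_2|\le1-2\eta$, then $\pi(y)\in P$.

(a) This holds for every $I$. Clearly $c^Ix\ge0$ on $P$, with equality at $\bar x$. By (15) and (16), every point of $P$ satisfies

$$\theta|y_1|+(1-\theta)|y_2|=\max_\pm|\theta y_1\pm(1-\theta)y_2|\le1-\eta+\eta\,c^Ix.$$

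Hence $c^Ix\ge1$ on $P_D$. For any $\sigma\in T$, take $\pi(\sigma)$, multiply its $w$-components by $1-\eta$, and raise $t$ to 1. The result is a point of $P_I\subseteq P_D$ of value 1.

(b) For $S\in\mathcal F$ and $\sigma\in T$, the point $\sigma$ is not in $\operatorname{int}S$. Choose $\nu=\nu(S,\sigma)$ with $\|\nu\|_1=1$ and $\nu y<\nu\sigma$ on $\operatorname{int}S$.

Let $b^\sigma(\theta):=(\sigma_1\theta,\sigma_2(1-\theta))$. For fixed $\sigma$, these vectors are at $\ell_1$-distance at least $2/H$ from one another. So each pair $(S,\sigma)$ has $\|b^\sigma(\theta)-\nu\|_1<1/H$ for at most one $\theta$. Since $4|\mathcal F|<2^h-2$, we can fix $I$ so that $\|b^\sigma(\theta)-\nu\|_1\ge1/H$ for all pairs.

Fix a pair and write $b:=b^\sigma(\theta)$. For $\rho\ge0$, the norm $\|b-\rho\nu\|_1$ is at least $|1-\rho|$ and at least $1/H-|1-\rho|$. It is therefore at least $1/(2H)$. By linear programming duality,

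$$\min\{bp:\|p\|_\infty\le\tfrac12,\ \nu p\ge0\}=-\tfrac12\min_{\rho\ge0}\|b-\rho\nu\|_1\le-2\eta .$$

Let $p$ attain the minimum, and put $y^\sigma:=\sigma+p$. Then $y^\sigma$ lies in the open quadrant containing $\sigma$, and $y^\sigma\notin\operatorname{int}S$. Also $\|y^\sigma\|_\infty\le\frac32$ and $\theta|y^\sigma_1|+(1-\theta)|y^\sigma_2|=by^\sigma\le1-2\eta$. Thus $\pi(y^\sigma)\in P\setminus\operatorname{int}S$.

Four points, one in each open quadrant, have the origin in their convex hull. Since $\pi$ is affine, $\pi(0)\in\operatorname{conv}(P\setminus\operatorname{int}S)$. The point $\pi(0)\in P$ does not depend on $S$, and its value is $\varepsilon$.

(c) The four inequalities (16) have linearly dependent normals, so every basis $J$ omits one of them. Let the omitted one be $\gamma\sum_la_lw_l^\pm\le1-2\eta+\eta t$, where $\gamma\in\{-1,1\}$, and put $\sigma:=(\gamma,\pm\gamma)$. At $\pi(\sigma)$ we have $\sum_la_lw_l^\pm=\gamma$ and

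$$\Big|\sum_la_lw_l^\mp\Big|=|2\theta-1|\le1-2/H\le1-2\eta .$$

So $\pi(\sigma)$ satisfies every constraint except the omitted one. It has $x_1,x_2$ integer, hence lies in $\operatorname{corner}(J)$, and its value is $\varepsilon<1$. Intersection cuts from $C(J)$ and a lattice-free set are valid for $\operatorname{corner}(J)$, so $c^Ix\ge1$ is irregular. $\square$

The CGLP of this polyhedron has $O(n)$ variables, and hence $2^{O(n)}$ basic solutions. By [4, Theorem 4], one member for each of them recovers the full L&P bound for every objective. Theorem 12 shows that this count is optimal up to the constant in the exponent, even if a tiny fraction of the bound is all that is required.

It matters that $x_1,x_2$ are general integers. If the bounds $0\le x_k\le1$, $k\in Q$, hold on $P$, then any one member with $v>0$ has $P\setminus\operatorname{int}S(v)=P_D$.

## 6 Numerical example

The mechanism of Theorem 12 can be seen for the single value $\theta=\frac13$. With $y_k=2x_k-1$ and $x_1,x_2\in\mathbb Z$, consider the problem of minimizing $t$ subject to

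$$|y_1|+2|y_2|\le2+t, \tag{17}$$

$$200t\ge y_1,\qquad200t\ge y_2,\qquad200t\ge-y_1-y_2. \tag{18}$$

The LP optimum is $x_1=x_2=\frac12$, $t=0$.

The member with $v^\sigma=(\frac13,\frac23)$ for all $\sigma$ is $\{y:|y_1|+2|y_2|\le3\}$. By (17), it yields the GIC $t\ge1$. This closes the whole gap, since $x_1=x_2=t=1$ is feasible.

Now take the three most natural members: the two splits and the standard cross-polytope $\{y:|y_1|+|y_2|\le2\}$. The points $(y_1,y_2,t)=(\pm2,0,0.01)$ belong to $P$ and avoid the interiors of the first split and of the standard cross-polytope. The points $(0,\pm1,0.01)$ belong to $P$ and avoid the interior of the second split. Both pairs have midpoint $(0,0,0.01)$. All the GIC's from these three sets together therefore close at most 1% of the gap.

Finally, every basis omits one of the four inequalities in (17), say $\sigma_1y_1+2\sigma_2y_2\le2+t$. The point $(\sigma_1,\sigma_2,0.01)$ has integer $x_1,x_2$ and satisfies the other six constraints. So $t\ge1$ cuts into every corner polyhedron, and is irregular.
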